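# Convex Bilevel Optimization without a Common Inner Minimizer: No Proximal Splitting Algorithm Always Converges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thongpaen, Inthakon, Leerapun and Suantai proposed an inertial viscosity method that minimizes a smooth strongly convex function over the common minimizers of two composite convex functions. We study what is possible when only the sum of the two functions is assumed to have a minimizer. We consider all algorithms that access the two nonsmooth terms through exact values and proximity operators. None of them converges to a minimizer of the sum on every problem in the plane, even for compact domains, and randomization cannot achieve this with a fixed probability above $1/2$. In $\ell^2$, every deterministic algorithm that always finds a common minimizer when one exists is unbounded on some problem whose sum has a unique minimizer. We then classify problems by concave bounds $\omega(r)\ge\sqrt r$ on a gap function. A union of such classes can be solved by one algorithm if and only if the bounds have, up to constant factors, a common majorant tending to zero. In that case the inertial viscosity method itself, with suitable vanishing steps, converges strongly to the bilevel solution. One explicit step sequence works for all semialgebraic inner objectives whose sum has a minimizer, with no constraint qualification.

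**Keywords:** convex bilevel optimization; proximal splitting; oracle lower bounds; constraint qualification; inertial viscosity method

## 1. Introduction

A classifier is often trained on records from more than one source, such as two hospitals. Each source contributes its own loss and its own constraints, and a weight vector that is optimal for one source is rarely optimal for the other. The usual compromise is to minimize the sum of the two objectives. Our aim is to decide when an algorithm that handles the objectives separately can be guaranteed to converge to such a compromise.

Let $\mathcal H$ be a real Hilbert space and let $\mathcal F:\mathcal H\to\mathbb R$ be smooth and strongly convex. For $i=1,2$, let $\Phi_i=\phi_i+\psi_i$, where $\phi_i$ is smooth and convex and $\psi_i$ is proper, convex and lower semicontinuous. Consider the bilevel problem
$$\min_{x\in\Gamma}\mathcal F(x),\qquad \Gamma=\arg\min\Phi_1\cap\arg\min\Phi_2. \tag{1}$$

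In 2017, Sabach and Shtern [1] treated the case of one inner objective with BiG-SAM, and Shehu et al. [2] later added an inertial step. In 2022, Thongpaen et al. [3] passed to two inner objectives with the following method.

---

**Algorithm 1** iVMBi(I) ([3], Algorithm 8)

1: **Input.** Take $x_0,x_1\in\mathcal H$, $\sigma>0$ and sequences $\{\alpha_k\},\{\beta_k\},\{\xi_k\},\{\eta_k\},\{\lambda_k\},\{\varepsilon_k\}$.

2: **Step 1.** Choose $\mu_k\ge0$ with $\mu_k\|x_k-x_{k-1}\|\le\eta_k$.

3: **Step 2.** Compute
$$\begin{cases}z_k=x_k+\mu_k(x_k-x_{k-1}),\\ p_k=\mathrm{prox}_{\lambda_k\psi_1}(z_k-\lambda_k\nabla\phi_1(z_k)),\quad y_k=\beta_kz_k+(1-\beta_k)p_k,\\ q_k=\mathrm{prox}_{\varepsilon_k\psi_2}(y_k-\varepsilon_k\nabla\phi_2(y_k)),\quad w_k=\xi_ky_k+(1-\xi_k)q_k,\\ x_{k+1}=w_k-\alpha_k\sigma\nabla\mathcal F(w_k).\end{cases}$$

---

Theorem 2 of [3] states that $\{x_k\}$ converges strongly to the solution of (1) when $\Gamma\neq\emptyset$. Its printed hypotheses contain both $\alpha_k>a>0$ and $\alpha_k\to0$, and we disregard the first. Our proofs do not depend on that theorem.

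The natural extension of (1) is
$$\min_{x\in\Gamma_+}\mathcal F(x),\qquad \Gamma_+=\arg\min(\Phi_1+\Phi_2), \tag{2}$$
since $\Gamma_+=\Gamma$ whenever $\Gamma\ne\emptyset$. Convergence theorems for splitting methods usually require more than $\Gamma_+\neq\emptyset$. They assume, directly or through a constraint qualification, that
$$0\in\partial\Phi_1(x)+\partial\Phi_2(x)\quad\text{for some }x\in\mathcal H. \tag{3}$$
This is so for Passty's alternating scheme [4], the Douglas–Rachford method [5] and the hierarchical methods of Yamada and Yamagishi [6]. The incremental bilevel method of Amini and Yousefian [7], which is the closest precursor of our convergence theorem, assumes real-valued functions on a compact set.

Less is known without (3). The Dykstra-like method of Bauschke and Combettes [8] still computes the proximity operator of a sum. Ryu et al. [9] obtained results on the objective values of the Douglas–Rachford method when there is no duality gap. Neither result gives a sequence that converges to a minimizer of a general sum.

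The negative results known to us concern particular methods [10,11], stationary schemes with restricted memory [12], or the accuracy attainable within a given number of oracle calls [13,14]. They leave room for an algorithm that converges, however slowly, whenever $\Gamma_+\ne\emptyset$.

We show that no algorithm using values and proximity operators of $\psi_1,\psi_2$ has this property, even if any point of $\Gamma_+$ is accepted as the limit. We also give a matching positive result. Among the problem classes of Definition 3, any union that some algorithm can solve is solved by Algorithm 1 with suitable steps.

The lower bounds use resisting oracles in the sense of Nemirovsky and Yudin [15]. The strategy of waiting for an algorithm to commit and then changing the instance goes back to Gold [16], and the diagonal majorant to du Bois-Reymond (see [17]). Matching a vanishing parameter to the geometry of a problem is a familiar idea in hierarchical minimization [18].

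Section 2 fixes the oracle model and introduces the gap function. Section 3 proves the lower bounds. Section 4 gives the matching convergence results for (2), and Section 5 concludes.

## 2. Preliminaries

We write $\iota_C$ for the indicator function of a set $C$, and $a_\pm=\max\{\pm a,0\}$. The point $\mathrm{prox}_{\lambda\psi}(v)$ is the minimizer of $\lambda\psi+\frac12\|\cdot-v\|^2$. A *problem* consists of data satisfying the following assumptions.

**(A1)** $\mathcal F$ is $\rho$-strongly convex with an $L_{\mathcal F}$-Lipschitz gradient.

**(A2)** $\phi_1,\phi_2$ are convex with $L$-Lipschitz gradients, and $\psi_1,\psi_2$ are proper, convex and lower semicontinuous.

**(A3)** $\Phi_1+\Phi_2$ attains a finite minimum $\Phi^\star$.

Then (2) has a unique solution $x^\star$, and
$$\langle\nabla\mathcal F(x^\star),x-x^\star\rangle\ge0\quad\text{for all }x\in\Gamma_+. \tag{4}$$

**Definition 1.** A *splitting algorithm* knows $\mathcal F,\phi_1,\phi_2$ completely. At step $k$ it chooses a query point $v_k\in\mathcal H$ and any $\lambda>0$, receives the answer
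$$\psi_1(v_k),\quad\psi_2(v_k),\quad\mathrm{prox}_{\lambda\psi_1}(v_k),\quad\mathrm{prox}_{\lambda\psi_2}(v_k),$$
and outputs a point $x_k$. In a *deterministic* algorithm, the choices and outputs are arbitrary functions of the answers received so far. In a *randomized* algorithm, they are jointly measurable functions of these answers and a random seed.

There is no restriction on memory or computation, and no linear span assumption. A method with several queries per iteration, such as Algorithm 1 with a given rule for $\mu_k$, fits the definition by repeating its outputs. Our arguments for randomized algorithms also cover deterministic ones, for which no measurability is needed.

**Definition 2.** Put $G(p,q)=\Phi_1(p)+\Phi_2(q)-\Phi^\star$. The *gap function* of a problem is
$$g(r)=\sup\{-G(p,q):\ \|p-x^\star\|\le1,\ \|p-q\|\le r\},\qquad0<r\le1.$$

Thus $g(r)$ measures the gain from evaluating the two objectives at points at most $r$ apart. It is a quantitative form of the decoupled infimum of variational analysis [19].

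**Lemma 1.** *For every problem, the following hold.*

1. *The function $g$ is finite, nonnegative and nondecreasing, and $g(r)\to0$ as $r\to0$.*
2. *For all $p,q\in\mathcal H$ and $r\in(0,1]$,*
$$G(p,q)\ge-g(r)\max\{1,\ \|p-x^\star\|,\ \|p-q\|/r\}.$$
3. *If (3) holds, then $g(r)=O(r)$. If $\Gamma\neq\emptyset$, then $g=0$.*

**Proof.** (1) Each $\Phi_i$ has a continuous affine minorant, so $g$ is finite. It is nondecreasing by definition, and nonnegative because $G(x^\star,x^\star)=0$. If $\{p_n\}$ is bounded and $p_n-q_n\to0$, then every subsequence has a further subsequence along which $p_n$ and $q_n$ have a common weak limit. Weak lower semicontinuity gives $\liminf G(p_n,q_n)\ge0$. Hence $g(r)\to0$.

(2) Let $M$ denote the maximum. The points $p'=x^\star+(p-x^\star)/M$ and $q'=x^\star+(q-x^\star)/M$ are admissible in Definition 2. By convexity, $-g(r)\le G(p',q')\le G(p,q)/M$.

(3) If $v\in\partial\Phi_1(x)$ and $-v\in\partial\Phi_2(x)$, then $G(p,q)\ge\langle v,p-q\rangle$. For $x\in\Gamma$ we may take $v=0$. □

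**Definition 3.** A *modulus* is a concave nondecreasing function $\omega$ on $(0,1]$ such that $\omega(r)\ge\sqrt r$ and $\omega(r)\to0$ as $r\to0$. The class $\mathcal P(\omega)$ consists of the problems with $g(r)=O(\omega(r))$ as $r\to0$.

Concavity and monotonicity imply
$$\omega(r)\ge\omega(r_0)\min\{1,r/r_0\}\quad\text{for }r,r_0\in(0,1]. \tag{5}$$

The next inequality is standard; compare [20].

**Lemma 2.** *Let $p=\mathrm{prox}_{\lambda\psi_i}(z-\lambda\nabla\phi_i(z))$. For every $u\in\operatorname{dom}\Phi_i$,*
$$\|p-u\|^2\le\|z-u\|^2-(1-\lambda L)\|p-z\|^2-2\lambda(\Phi_i(p)-\Phi_i(u)).$$

**Proof.** Add the inequalities
$$\psi_i(p)-\psi_i(u)\le\langle\lambda^{-1}(z-p)-\nabla\phi_i(z),p-u\rangle,$$
$$\phi_i(p)-\phi_i(u)\le\langle\nabla\phi_i(z),p-u\rangle+\tfrac L2\|p-z\|^2,$$
and use $2\langle z-p,p-u\rangle=\|z-u\|^2-\|p-u\|^2-\|p-z\|^2$. □

**Lemma 3.** *Let $a_k,t_k\ge0$, $\sum t_k=\infty$ and $\epsilon>0$. If $a_{k+1}\le\max\{\epsilon,a_k-t_k\}$ for all large $k$, then $a_k\le\epsilon$ for all large $k$.*

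**Proof.** The sequence cannot stay above $\epsilon$ from some index on, since it would tend to $-\infty$. Once it is at most $\epsilon$ at a large index, it remains so. □

**Proposition 1** ([1])**.** *Under (A1), $I-\sigma\nabla\mathcal F$ is a contraction for $0<\sigma\le2/(L_{\mathcal F}+\rho)$.*

## 3. Main Results

We first construct a family of problems in the plane. The two domains meet along a segment whose exact position the algorithm cannot find. We tilt the objective on this segment, wait until the algorithm approaches the resulting minimizer, and then level the objective again without changing any answer already given.

Write $x=(t,s)\in\mathbb R^2$ and $Q=[0,1]^2$. Fix an irrational $\zeta\in(0,1)$, and let $\Lambda$ be the line $s=\zeta$. For integers $j\ge0$ put
$$u_j(s)=2^js-\lfloor2^j\zeta\rfloor .$$
Then $0<u_j(\zeta)<1$ and $u_j(s)=u_j(\zeta)+2^j(s-\zeta)$. Define
$$b_1(s)=\sum_{j\ge1}2^{-j/2}(1-u_j(s))_+,\qquad b_2(s)=\sum_{j\ge1}2^{-j/2}(u_j(s))_+ .$$
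For integers $m\ge1$ and $0\le i<j$ and a rational $\tau\in[0,1]$, define a *tilt* and a *leveled tilt* by
$$\chi^\circ_{m,i,\tau}(t,s)=2^{-m}\max\{0,\ 1+|t-\tau|-u_i(s)\},$$
$$\chi_{m,i,j,\tau}(t,s)=2^{-m}\max\{0,\ 1+|t-\tau|-u_i(s),\ 3-u_j(s)\}.$$
Both are convex and nonincreasing in $s$. For $t\in[0,1]$ and $s\ge\zeta$, the formulas give the following properties.

**(T1)** We have $0\le\chi^\circ\le\chi\le3\cdot2^{-m}$.

**(T2)** Both functions vanish for $s\ge\zeta+3\cdot2^{-i}$, and they are equal for $s\ge\zeta+3\cdot2^{-j}$.

**(T3)** On $\Lambda$, the function $\chi^\circ$ equals $2^{-m}|t-\tau|$ plus a constant. The function $\chi$ is constant there, because $3-u_j(\zeta)>2$.

Let $\{\chi_n\}$ be a finite or countable family of tilts and leveled tilts with parameters $m_n,i_n,j_n,\tau_n$, where $j_n:=i_n$ for a tilt. Suppose that $\sum2^{-m_n}<\infty$. We consider the data
$$\mathcal F=\tfrac12\|\cdot\|^2,\quad\phi_1=\phi_2=0,\quad\psi_1=\iota_Q+b_1(s)+\sum_n\chi_n,\quad\psi_2=\iota_Q+b_2(s). \tag{6}$$

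**Lemma 4.** *The data (6) satisfy (A1)–(A3) and have the following properties.*

1. *The domains of $\psi_1$ and $\psi_2$ are $[0,1]\times[\zeta,1]$ and $[0,1]\times[0,\zeta]$, and each function is continuous on its domain.*
2. *No point $\mathrm{prox}_{\lambda\psi_i}(v)$ lies on $\Lambda$.*
3. *The gap function satisfies $g(r)\le14\sqrt r+3\sum_n2^{-m_n}\min\{1,2^{j_n}r\}$.*

**Proof.** (1) If $s<\zeta$, then $1-u_j(s)\ge2^j(\zeta-s)$, so $b_1(s)=+\infty$. On $[0,1]\times[\zeta,1]$ both series in $\psi_1$ converge uniformly. The argument for $\psi_2$ is symmetric. Thus (A2) holds. Assumption (A3) follows because the sum is continuous on the common domain $[0,1]\times\{\zeta\}$.

(2) The $j$th term of $b_1$ has slope $-2^{j/2}$ at $\zeta$, and every term of $b_1+\sum\chi_n$ is nonincreasing in $s$. Hence the right derivative of $\psi_1$ in $s$ is $-\infty$ on $Q\cap\Lambda$. No such point can minimize $\lambda\psi_1+\frac12\|\cdot-v\|^2$. For $\psi_2$, move in the opposite direction.

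(3) Splitting the series where $2^jr$ passes $1$, we obtain
$$b_1(\zeta)-b_1(\zeta+r)\le\sum_{j\ge1}2^{-j/2}\min\{1,2^jr\}\le\frac{2\sqrt r}{1-2^{-1/2}}\le7\sqrt r.$$
Likewise $b_2(\zeta)-b_2(\zeta-r)\le7\sqrt r$. The function $\chi_n$ is $2^{j_n-m_n}$-Lipschitz in $s$, so (T1) gives
$$\chi_n(t,\zeta)-\chi_n(t,\zeta+r)\le3\cdot2^{-m_n}\min\{1,2^{j_n}r\}.$$
If $p=(t,s)\in\operatorname{dom}\psi_1$, $q\in\operatorname{dom}\psi_2$ and $\|p-q\|\le r$, then both points lie within distance $r$ of $\Lambda$. Comparing $\psi_1(p)+\psi_2(q)$ with $(\psi_1+\psi_2)(t,\zeta)\ge\Phi^\star$ proves the bound. □

**Lemma 5.** *For every randomized splitting algorithm on $\mathbb R^2$ there is an irrational $\zeta\in(0,1)$ with the following property. On each problem (6) with this $\zeta$ and finitely many $\chi_n$, almost surely no query point lies on $\Lambda$.*

**Proof.** Let $\mathcal D$ be the countable set of functions $\iota_Q+\ell$, where $\ell$ is a maximum of finitely many affine functions with coefficients in $\mathbb Q(\sqrt2)$. A *rule* specifies, for each of the four items of an answer, a member of $\mathcal D$ to be used in place of $\psi_i$. For the two function values, the constant $+\infty$ is also allowed.

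There are countably many finite sequences $\varsigma$ of rules, including the empty one. If the first queries are answered according to $\varsigma$, the second coordinate of the next query point is a random variable $S_\varsigma$ whose definition does not involve $\zeta$. Each $S_\varsigma$ has at most countably many atoms. We can therefore choose an irrational $\zeta\in(0,1)$ with $\mathbb P(S_\varsigma=\zeta)=0$ for all $\varsigma$.

Consider a problem as in the statement. Near a point outside $\Lambda$, each $\psi_i$ either is identically $+\infty$ or has only finitely many nonzero terms. In the second case it coincides locally with a member of $\mathcal D$. By Lemma 4(2), this applies near every proximal point of $\psi_i$. Local minimizers of convex functions are global, so that point is also the proximal point of the corresponding member of $\mathcal D$.

Hence every answer to a query outside $\Lambda$ agrees with some rule. A first query on $\Lambda$ would force $S_\varsigma=\zeta$ for some $\varsigma$, and this has probability zero. □

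We can now prove the main lower bound.

**Theorem 1.** *Let $\mathcal A$ be a randomized splitting algorithm on $\mathbb R^2$, and let $p_0\in(1/2,1]$. There is a modulus $\bar\omega$ with the following property. For every modulus $\omega$ that is not $O(\bar\omega)$, the class $\mathcal P(\omega)$ contains a problem of the form (6) on which $\mathcal A$ converges to a point of $\Gamma_+$ with probability less than $p_0$.*

**Proof.** Take $\zeta$ from Lemma 5, and enumerate the rationals in $[0,1]$ as $\tau_1,\tau_2,\dots$.

*Step 1. Test problems.* A *history* is a possibly empty list of positive integers
$$h=(m_1,j_1,\dots,m_{n-1},j_{n-1})\quad\text{with}\quad 0=:j_0<j_1<\dots<j_{n-1}.$$
For $m\ge1$, let $P(h,m)$ be the problem (6) formed from the leveled tilts $\chi_{m_l,j_{l-1},j_l,\tau_l}$ for $l<n$ and the tilt $\chi^\circ_{m,j_{n-1},\tau_n}$. By (T3), its set $\Gamma_+$ is $\{(\tau_n,\zeta)\}$. By Lemma 4(3), its gap function is $O(\sqrt r)$, so it belongs to every $\mathcal P(\omega)$.

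If $\mathcal A$ converges to the minimizer of some $P(h,m)$ with probability less than $p_0$, the theorem holds with any $\bar\omega$. Assume that this never happens. By Fatou's lemma, there is $N=N(h,m)\ge n$ such that the run on $P(h,m)$ satisfies
$$\|x_N-(\tau_n,\zeta)\|<1/n \tag{7}$$
with probability greater than $p_0-1/n$.

By Lemmas 4(2) and 5, the first $N$ query points and their proximal points almost surely avoid $\Lambda$. Hence there is an integer $J=J(h,m)>j_{n-1}$ for which the following event $E(h,m)$ still has probability greater than $p_0-1/n$: inequality (7) holds, and all these points avoid the strip
$$\mathbb R\times[\zeta,\ \zeta+3\cdot2^{-J}]. \tag{8}$$

*Step 2. The modulus $\bar\omega$.* Enumerate all histories as $h^1,h^2,\dots$. Choose strictly increasing integers $\bar J(m)\ge\max_{l\le m}J(h^l,m)$, and define the modulus
$$\bar\omega(r)=\sqrt r+\sum_{m\ge1}2^{-m}\min\{1,2^{\bar J(m)}r\}.$$
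Suppose that a modulus $\omega$ satisfies $\omega(2^{-\bar J(m)})\le C2^{-m}$ for all $m$. For $2^{-\bar J(m+1)}\le r\le2^{-\bar J(m)}$ we then have $\omega(r)\le C2^{-m}\le2C\bar\omega(r)$, so $\omega=O(\bar\omega)$.

Now fix a modulus $\omega$ that is not $O(\bar\omega)$. The sequence $2^m\omega(2^{-\bar J(m)})$ must be unbounded. For each history $h$ we have $J(h,m)\le\bar J(m)$ for all large $m$. Therefore
$$\limsup_{m\to\infty}2^m\omega(2^{-J(h,m)})=\infty\quad\text{for every history }h. \tag{9}$$

*Step 3. The hard problem.* Let $h_0$ be the empty history. Given $h_{n-1}$, use (9) to choose $m_n\ge n$ such that $j_n:=J(h_{n-1},m_n)$ satisfies
$$2^{-m_n}\le2^{-n}\omega(2^{-j_n}).$$
Append $(m_n,j_n)$ to obtain $h_n$. Let $P$ be the problem (6) formed from all the leveled tilts $\chi_{m_n,j_{n-1},j_n,\tau_n}$, $n\ge1$. By Lemma 4(3) and (5),
$$g(r)\le14\sqrt r+3\sum_{n\ge1}2^{-n}\omega(r)\le17\,\omega(r).$$
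Thus $P\in\mathcal P(\omega)$.

*Step 4. The run on $P$.* Let $\psi_1^{(n)}$ be the first function of $P(h_{n-1},m_n)$, and put $E_n=E(h_{n-1},m_n)$ and $N_n=N(h_{n-1},m_n)$. The function $\psi_2$ is the same in all these problems. By (T1) and (T2), the function $\psi_1$ of $P$ satisfies $\psi_1\ge\psi_1^{(n)}$, with equality outside the strip (8) for $J=j_n$.

Increasing a function without changing its value at a proximal point leaves that proximal point unchanged. By induction on the queries, for every seed in $E_n$ the runs on $P$ and on $P(h_{n-1},m_n)$ agree through step $N_n$. Hence the run on $P$ satisfies
$$\|x_{N_n}-(\tau_n,\zeta)\|<1/n\quad\text{on }E_n.$$

For all but countably many $t\in[0,1]$, the probability that this run converges to $(t,\zeta)$ is zero. Fix such a $t$ and a subsequence along which $\tau_n\to t$. By the reverse Fatou lemma, with probability at least $p_0$, infinitely many of the events $E_n$ in this subsequence occur. In that case $(t,\zeta)$ is a cluster point, since $N_n\ge n$, and almost surely it is not the limit. Thus $\{x_k\}$ converges with probability at most $1-p_0<p_0$. □

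**Corollary 1.** *Let $p_0>1/2$. No splitting algorithm converges to a point of $\Gamma_+$ with probability at least $p_0$ on every problem in $\mathbb R^2$. This remains true if $\phi_1=\phi_2=0$ and each $\psi_i$ is continuous on its domain, a compact rectangle.*

**Proof.** Apply Theorem 1 with the modulus $\omega=\sqrt{\bar\omega}$. □

**Remark 1.** In (6), $\Phi_2$ is constant on the common domain. Hence $\Gamma_+$ is also the set of minimizers of every positive combination of $\Phi_1$ and $\Phi_2$, and the set of Pareto optimal points in the common domain. Corollary 1 therefore holds for these notions of compromise as well.

The hard problem in Theorem 1 has a segment of minimizers, and what fails is convergence of the sequence. In infinite dimensions even boundedness fails, with a unique minimizer and linear-quadratic data. The proof uses a chain split into odd and even links, as in [13].

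**Theorem 2.** *Let $\mathcal H=\ell^2$, let $e_0$ be a unit vector, and consider the problems*
$$\mathcal F=\tfrac12\|\cdot\|^2,\quad\phi_1(x)=\tfrac12(\langle x,e_0\rangle-1)^2,\quad\phi_2=0,\quad\psi_1=\iota_A,\quad\psi_2=\iota_B,$$
*where $A,B$ are closed linear subspaces. Suppose that a deterministic splitting algorithm converges weakly to the common minimizer whenever $\Gamma$ is a singleton. Then there are $A,B$ such that $\Phi_1$ and $\Phi_2$ both have minimizers, $\Gamma_+=\{0\}$, and $\sup_k\|x_k\|=\infty$.*

**Proof.** For positive numbers $c_0=1,c_1,c_2,\dots$ and orthonormal vectors $e_0,e_1,\dots$, put
$$A=\overline{\operatorname{span}}\{c_je_j+c_{j+1}e_{j+1}:j\text{ even}\},$$
$$B=\overline{\operatorname{span}}\big(\{e_0\}\cup\{c_je_j+c_{j+1}e_{j+1}:j\text{ odd}\}\big).$$
The vector $e_0+c_1e_1$ minimizes $\Phi_1$, and $0$ minimizes $\Phi_2$. A vector lies in $A\cap B$ exactly when it has the form $\sum_j a\,c_je_j$ with $a\in\mathbb R$. If $\sum c_j^2<\infty$, then $\Gamma=\{\sum c_je_j\}$. If $\sum c_j^2=\infty$, then $\Gamma_+=A\cap B=\{0\}$.

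Given $\{c_j\}$, we select the vectors during the run. After the query point $v_k$ is announced, choose by a fixed rule a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},v_1,\dots,v_k$. Then $v_k\perp e_j$ for every $j\ge k$. Each of the two spanning families above is orthogonal, so the projections of $v_k$ onto $A$ and $B$ involve only $c_j,e_j$ with $j\le k$. These projections also determine $\iota_A(v_k)$ and $\iota_B(v_k)$. Thus every sequence $\{c_j\}$ defines a problem and a valid run on it, and $x_k$ depends only on $c_1,\dots,c_k$.

Put $k_0=0$, and suppose that $c_j$ has been fixed for $j\le k_{n-1}$. Continue the sequence provisionally with $n^2$ ones, followed by a positive square-summable tail. The resulting common minimizer has norm greater than $n$. By weak convergence and weak lower semicontinuity of the norm, there is $k_n>k_{n-1}+n^2$ with $\|x_{k_n}\|>n$. Fix $c_j$ for $j\le k_n$ and repeat.

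The final sequence contains infinitely many ones, so $\Gamma_+=\{0\}$. Its run satisfies $\|x_{k_n}\|>n$ for every $n$. □

## 4. Application to Convex Bilevel Optimization Problems

We now show that Algorithm 1 attains the limit set by Theorem 1. We use the following conditions.

**(C1)** $0<\sigma\le2/(L_{\mathcal F}+\rho)$ and $\xi_k=\beta_k\in[0,\hat b]$ for some $\hat b<1$.

**(C2)** $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\eta_k/\alpha_k\to0$.

**(C3)** $\varepsilon_k=\lambda_k>0$, $\lambda_k/\alpha_k\to\infty$, and $\lambda_kL\le1/2$ for all large $k$.

**(C4)** $\delta_k:=(\lambda_k/\alpha_k)\,g(\sqrt{\alpha_k})\to0$.

When $\Gamma\ne\emptyset$, condition (C4) holds automatically. Let $\gamma<1$ be a contraction constant of $f=I-\sigma\nabla\mathcal F$. Put $\kappa=1-\gamma$ and $v^\star=\sigma\nabla\mathcal F(x^\star)$, and write
$$a_k=\|x_k-x^\star\|^2,\qquad Z_k=\|z_k-x^\star\|,\qquad W_k=\|w_k-x^\star\|,$$
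$$d_k=\|p_k-z_k\|+\|q_k-y_k\|,\qquad R_k=\tfrac14d_k^2+2\lambda_kG(p_k,q_k).$$
The definition of the algorithm gives $Z_k\le\sqrt{a_k}+\eta_k$. It also shows that $\|p_k-q_k\|$ and $\|p_k-w_k\|$ are at most $d_k$.

**Lemma 6.** *Under (C1)–(C3), the following hold for all large $k$:*
$$W_k^2\le Z_k^2-(1-\beta_k)R_k, \tag{10}$$
$$\sqrt{a_{k+1}}\le(1-\kappa\alpha_k)W_k+\alpha_k\|v^\star\|, \tag{11}$$
$$a_{k+1}\le(1-\kappa\alpha_k)W_k^2-2\alpha_k\langle v^\star,x_{k+1}-x^\star\rangle. \tag{12}$$
*If (C4) also holds, then $\{x_k\}$ is bounded and*
$$R_k\ge\tfrac18d_k^2-o(\alpha_k),\qquad W_k^2\le a_k+o(\alpha_k). \tag{13}$$

**Proof.** Lemma 2 and convexity of the squared norm give
$$\|y_k-x^\star\|^2\le Z_k^2-(1-\beta_k)\left[\tfrac12\|p_k-z_k\|^2+2\lambda_k(\Phi_1(p_k)-\Phi_1(x^\star))\right].$$
Add the corresponding inequality for the step from $y_k$ to $w_k$. Since $\|p_k-z_k\|^2+\|q_k-y_k\|^2\ge d_k^2/2$, we obtain (10).

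Next,
$$x_{k+1}-x^\star=\big[(1-\alpha_k)(w_k-x^\star)+\alpha_k(f(w_k)-f(x^\star))\big]-\alpha_kv^\star,$$
and the bracket has norm at most $(1-\kappa\alpha_k)W_k$. This gives (11). Together with $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, it also gives (12).

Now assume (C4). Lemma 1(2) with $r=\sqrt{\alpha_k}$ yields
$$G(p_k,q_k)\ge-g(\sqrt{\alpha_k})\left(1+Z_k+d_k/\sqrt{\alpha_k}\right).$$
Since $2\delta_k\sqrt{\alpha_k}\,d_k\le d_k^2/8+8\delta_k^2\alpha_k$, it follows that
$$R_k\ge\tfrac18d_k^2-\alpha_k\left[2\delta_k(1+Z_k)+8\delta_k^2\right]. \tag{14}$$
By (10) and $\eta_k=o(\alpha_k)$,
$$W_k^2\le a_k+o(\alpha_k)(1+a_k). \tag{15}$$
Squaring (11) and using convexity gives $a_{k+1}\le(1-\kappa\alpha_k)W_k^2+\alpha_k\|v^\star\|^2/\kappa$. Hence
$$a_{k+1}\le(1-\kappa\alpha_k/2)a_k+C\alpha_k$$
for some $C$ and all large $k$, so $\{a_k\}$ is bounded. Now (13) follows from (14) and (15). □

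**Theorem 3.** *Under (A1)–(A3) and (C1)–(C4), every sequence generated by Algorithm 1 converges strongly to the solution $x^\star$ of (2).*

**Proof.** As in Maingé's technique [21], we examine the indices at which the distance fails to decrease sufficiently. Fix $\epsilon>0$. By Lemma 3, it suffices to show that
$$a_{k+1}\le\max\{\epsilon,\ a_k-\kappa\epsilon\alpha_k/2\}\quad\text{for all large }k.$$
Suppose that this fails along a subsequence, and restrict $k$ to that subsequence. We may assume that $x_{k+1}\rightharpoonup\bar x$.

By (10), (12) and boundedness,
$$a_k-\kappa\epsilon\alpha_k/2<a_{k+1}\le a_k-(1-\beta_k)R_k+O(\alpha_k).$$
Thus $R_k\le C\alpha_k$ for some $C$. It follows from (13) that $d_k\to0$, and from (C3) that
$$G(p_k,q_k)\le C\alpha_k/(2\lambda_k)\to0.$$
Since $x_{k+1}-w_k\to0$, both $p_k$ and $q_k$ converge weakly to $\bar x$. Weak lower semicontinuity gives $\bar x\in\Gamma_+$, and (4) gives $\langle v^\star,\bar x-x^\star\rangle\ge0$. Therefore (12) and (13) imply
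$$a_{k+1}\le(1-\kappa\alpha_k)a_k+o(\alpha_k)\le(1-\kappa\alpha_k)a_{k+1}+\kappa\epsilon\alpha_k/2+o(\alpha_k).$$
Hence $a_{k+1}\le\epsilon/2+o(1)$, contradicting $a_{k+1}>\epsilon$. □

Theorems 1 and 3 combine into an exact criterion.

**Theorem 4.** *Let $\mathcal W$ be a family of moduli, and put $\mathcal P=\bigcup_{\omega\in\mathcal W}\mathcal P(\omega)$. Fix $p_0\in(1/2,1]$ and sequences $\{\alpha_k\},\{\eta_k\}$ satisfying (C2). The following are equivalent.*

1. *There is a modulus $\bar\omega$ such that $\omega=O(\bar\omega)$ for each $\omega\in\mathcal W$.*
2. *There is one sequence of steps $\lambda_k=\varepsilon_k$ for which Algorithm 1, under (C1), converges strongly to $x^\star$ on every problem in $\mathcal P$, in every Hilbert space.*
3. *Some randomized splitting algorithm converges to a point of $\Gamma_+$ with probability at least $p_0$ on every problem in $\mathcal P$ with $\mathcal H=\mathbb R^2$.*

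**Proof.** Assume the first statement and take
$$\lambda_k=\frac{\alpha_k}{\sqrt{\bar\omega(\sqrt{\alpha_k})}}.$$
Then $\lambda_k\le\alpha_k^{7/8}\to0$ and $\lambda_k/\alpha_k\to\infty$. On each problem in $\mathcal P$ we have $\delta_k=O\big(\sqrt{\bar\omega(\sqrt{\alpha_k})}\big)\to0$. Theorem 3 gives the second statement. The second implies the third, since Algorithm 1 with $\mu_k=0$ is a splitting algorithm. The third implies the first by Theorem 1. □

The next result shows that a counterexample with a unique minimizer, as in Theorem 2, needs infinitely many dimensions.

**Proposition 2.** *Suppose that $\dim\mathcal H<\infty$ and $\Gamma_+=\{x^\star\}$. If (C1)–(C3) hold and $\lambda_k\to0$, then Algorithm 1 converges to $x^\star$.*

**Proof.** Fix $\epsilon\in(0,1]$. By compactness and lower semicontinuity, there is $c>0$ such that $G(p,p)>c\epsilon$ whenever $\|p-x^\star\|=\epsilon$.

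For large $C$, the convex function $G(p,q)+C\|p-q\|$ is at least $c\epsilon$ when $\|p-x^\star\|=\epsilon$, and at least $-c\epsilon$ when $\|p-x^\star\|\le\epsilon$. Indeed, a sequence of violations with $C\to\infty$ would satisfy $p-q\to0$ by Lemma 1(2) with $r=1$. A cluster point would then contradict the choice of $c$ or the definition of $\Phi^\star$. Using convexity along rays from $(x^\star,x^\star)$, we conclude that
$$G(p,q)\ge c(\|p-x^\star\|-2\epsilon)-C\|p-q\|\quad\text{for all }p,q.$$
Since $\|p_k-x^\star\|\ge Z_k-d_k$, for large $k$ we get
$$R_k\ge2c\lambda_k(Z_k-2\epsilon)-4\lambda_k^2(c+C)^2\ge2c\lambda_k(Z_k-3\epsilon).$$
If $Z_k\ge6\epsilon$, then (10) gives $W_k\le Z_k-(1-\hat b)c\lambda_k/2$. Otherwise it gives $W_k\le6\epsilon+o(1)$. By (11) and $\alpha_k+\eta_k=o(\lambda_k)$,
$$\sqrt{a_{k+1}}\le\max\{7\epsilon,\ \sqrt{a_k}-(1-\hat b)c\lambda_k/4\}$$
for all large $k$. Lemma 3 completes the proof. □

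The experiments in [3] use $\alpha_k=1/(50k)$ and $\eta_k=10^{50}/k^2$. These choices can be kept.

**Corollary 2.** *Assume (A1)–(A3) and (C1). Take these $\alpha_k,\eta_k$ and $\lambda_k=\varepsilon_k=\log(k+1)/k$. Algorithm 1 converges strongly to the solution of (2) in each of the following cases.*

1. *Condition (3) holds.*
2. *$\mathcal H=\mathbb R^n$ and $\Phi_1,\Phi_2$ have semialgebraic epigraphs.*
3. *$\mathcal H=\mathbb R^n$ and $\Gamma_+$ is a singleton.*
4. *$\mathcal H=\mathbb R$.*

**Proof.** Conditions (C2) and (C3) hold, and (C4) holds whenever $g(r)=O(r^\nu)$ for some $\nu>0$. The first case follows from Lemma 1(3).

In the second case, $g$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero as $r\to0^+$ is $O(r^\nu)$ for some $\nu>0$ (see [22]). By Lemma 1(1), this applies to $g$.

The third case is Proposition 2. In the fourth, either $\Gamma_+$ is a singleton, or it contains a point interior to both domains. At such a point the subdifferential sum rule gives (3). □

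The second case includes every semidefinite program whose primal optimum is attained, even if it has a duality gap. The fourth shows that dimension two in Corollary 1 is the smallest possible. Finally, for power bounds on $g$, the requirement that the ratio in (C4) tends to zero cannot be weakened to boundedness.

**Proposition 3.** *Let $\nu\in(0,1)$ and $\mathcal F=\frac12\|\cdot\|^2$ on $\mathbb R^2$. Assume (C1) and (C2) with $\alpha_k=c/k$, and let $\varepsilon_k=\lambda_k\ge c'\alpha_k^{1-\nu/2}$ for some $c'>0$. There is a problem with $g(r)=O(r^\nu)$ on which no sequence generated by Algorithm 1 converges to $x^\star$.*

**Proof.** Let $\phi_1=\phi_2=0$ and $\psi_2=\iota_{\mathbb R\times\{0\}}$. Let $\psi_1(t,s)=-Mt^{1-\nu}s^\nu$ on $[1,2]\times[0,1]$ and $+\infty$ elsewhere, with $M>0$ to be chosen. Then $x^\star=(1,0)$ and $g(r)\le2Mr^\nu$.

Suppose that $x_k\to x^\star$, so that also $z_k=(z_k',z_k'')\to x^\star$. The negative part $n_k$ of the second coordinate of $x_k$ satisfies $n_{k+1}\le\hat b(n_k+\eta_k)$. Hence $(z_k'')_-=O(1/k)$.

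Write $p_k=(t,s)$ and compare it with $(t,(z_k'')_++\sqrt{\alpha_k})$ in the minimization that defines $p_k$. For large $k$ this gives
$$\lambda_kMt^{1-\nu}s^\nu\ge\lambda_kM\alpha_k^{\nu/2}-\tfrac12\big((z_k'')_-+\sqrt{\alpha_k}\big)^2\ge(c'M-1)\alpha_k.$$
If $t<2$, optimality in the first coordinate yields
$$t-z_k'\ge\lambda_kM(1-\nu)t^{-\nu}s^\nu\ge\tfrac12(1-\nu)(c'M-1)\alpha_k.$$
If $t=2$, the last lower bound on $t-z_k'$ also holds for large $k$, because $z_k'\to1$.

The second proximal step does not change the first coordinate. The inertial and outer steps together decrease it by at most $\eta_k+2\alpha_k\le3\alpha_k$ for large $k$. Choose $M$ with $(1-\hat b)(1-\nu)(c'M-1)\ge8$. Then the first coordinate of $x_k$ eventually increases by at least $\alpha_k$ at each step. Since $\sum\alpha_k=\infty$, this contradicts convergence. □

Thus, for $\alpha_k=c/k$ and $a,\nu\in(0,1)$, the steps $\lambda_k=\varepsilon_k=k^{-a}$ work on all problems with $g(r)=O(r^\nu)$ if and only if $a>1-\nu/2$. The example is semialgebraic for rational $\nu$, so no such power can replace the steps in Corollary 2.

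## 5. Conclusions

The assumption of a common inner minimizer in [3] cannot be weakened to the existence of a minimizer of the sum by any algorithm that uses values and proximity operators of the nonsmooth terms. Convergence already fails in the plane, and deterministic algorithms that find common minimizers can be forced to be unbounded in $\ell^2$.

Any one prescribed modulus for the gap function, however slowly it decays, restores strong convergence of the same inertial viscosity method with suitable steps. Among the classes defined by moduli, no splitting algorithm can solve more. These results concern convergence and give no rate. Theorem 2 is proved only for deterministic algorithms, and we leave its randomized version open.
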